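# Square-integrable drifts and the root-n barrier for the diffusion parameter of ergodic stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a known drift can allow the diffusion parameter of an ergodic SDE to be estimated from $n$ high-frequency observations at a rate faster than $\sqrt n$. For additive noise and a locally bounded Borel drift that is square integrable under the stationary law, it cannot: local asymptotic normality holds with the Brownian information, however slowly the time-gap tends to zero. The same is true for multiplicative noise under moment conditions that cover the Lyapunov framework of Ganguly. The exponent two is sharp in dimension at least four. We construct a $C^\infty$ drift, in $L^p$ of the stationary law for every $p<2$, for which a scalar diffusion parameter in a given compact interval can be estimated with error $\exp(-e^{c\sqrt{\log T}})$, provided the time-gap decays at least polynomially in the time span $T$. When $n$ is polynomial in $T$, this error is smaller than every negative power of $n$.

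## 1. Introduction

A continuous record of a diffusion determines its diffusion matrix exactly. The rate $\sqrt n$ for $n$ discrete observations therefore reflects how much of the motion between observations is lost. Since the drift acts between observations, it could in principle carry some of that information to the next data point. The purpose of this paper is to determine when this can happen.

Consider the $d$-dimensional SDE
$$dX(t)=b(X(t))\,dt+\sigma_0(X(t))\,\varsigma^{1/2}\,dW(t),\qquad X(0)=x_0, \tag{1.1}$$
where $b$ and $\sigma_0$ are known and the positive definite matrix $\varsigma$ is unknown. The data are $X(t_i)$, $t_i=i\Delta$, $0\le i\le n$, with $\Delta\to0$ and $T=n\Delta\to\infty$.

Ganguly [7] proved a central limit theorem at rate $\sqrt n$ for an estimator of $\varsigma$ that does not use the drift. His drifts are only Hölder continuous and may grow like any power of a Lyapunov function. The known lower bounds do not reach this class. The theory begun by Dohnal [4] was extended by Gobet [9], who proved local asymptotic normality (LAN) for ergodic diffusions with smooth coefficients and Lipschitz drift. Fukasawa and Ogihara [6] removed the need for Gaussian density bounds, working with Malliavin smoothness. Nguyen [13] recently proved LAN without Malliavin calculus, for smooth Lipschitz drifts and polynomially decaying $\Delta$.

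We show that the relevant quantity is $\int|b|^2d\pi$, where $\pi$ is the stationary law.

- **The barrier can fail (Theorem 3.1).** For $d\ge4$ there is a smooth SDE with additive noise that satisfies the Lyapunov condition of [7] and has $b\in L^p(\pi)$ for all $p<2$. Under polynomial sampling schemes, its scalar diffusion parameter can be estimated, uniformly on a compact interval, faster than any power of $n$.
- **Square integrability restores it (Theorem 3.3).** For additive noise and locally bounded Borel $b\in L^2(\pi)$, LAN holds with the same information as for $b=0$, for every $\Delta\to0$. With stronger moments the result extends to unbounded $\sigma_0$, and it covers the class of [7].

In particular, the rate in [7] is optimal under the Lyapunov and growth conditions of that paper, and the growth condition cannot be dropped from this statement. We know of no earlier smooth elliptic ergodic example in which a constant diffusion coefficient can be estimated beyond the rate $\sqrt n$. We do not know whether the exponent two is sharp for $d\le3$.

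Several ingredients come from elsewhere. The example uses the classical dependence on temperature of the mean speed in a tilted periodic potential (see [14]), and dyadic phase recovery as in Kitaev [10]. The lower bound starts from the entropy method of Bogachev, Röckner and Shaposhnikov [3] and a Fisher information bound of Föllmer's type [5]. For two different diffusion matrices and a point initial law, the bound in [3] diverges at time zero. Ren and Wang [15] removed this divergence by a coupling, for drifts that are Lipschitz plus bounded, under a Dini condition. We remove it by reweighting the transition density. This gives the exact information and needs moments only under the true parameter.

*Outline:* Section 2 lists the conditions, and Section 3 states the results and constructs the example. Section 4 contains the auxiliary estimates and Section 5 the proofs of the main results. Appendix A collects the facts about parabolic equations that we use.

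*Notations:* • $\mathcal L$ is the generator. • $|v|_A^2=v^TAv$. • $C,c$ are positive constants that may change from line to line. • $\psi:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

## 2. Mathematical Framework

### 2.1. The model

Throughout, $b$ is Borel and locally bounded, and $\sigma_0$ is $C^1$ and invertible. Then (1.1) has a unique weak solution up to explosion [16]. We write $\mathbb P_\varsigma$ for its law and $\mathbb P^n_\varsigma$ for the law of the data. The model is Form 2 of [7] with the drift parameter known. Knowing that parameter can only make a lower bound stronger.

### 2.2. Assumptions

The first condition is the Lyapunov condition of [7].

**Condition 2.1.** There is a $C^2$ function $V\ge1$, tending to infinity at infinity, such that for each $\varsigma$, with $a=\sigma_0\varsigma\sigma_0^T$ and some $q\geq 1$:

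1. $\limsup_{|x|\to\infty}\mathcal LV<0$;
2. $|\nabla V|_a^2=o(V|\mathcal LV|)$ as $|x|\to\infty$;
3. $|\nabla V|+\|D^2V\|\le CV^q$;
4. $V\le C(V(x)^q+V(x')^q)$ on the segment joining $x$ and $x'$.

This condition gives $\mathcal LV^{m+1}\le C_m-c_mV^m$ for every $m\ge0$. Hence there is no explosion, and there is a unique stationary law $\pi_\varsigma$, which integrates every power of $V$.

**Condition 2.2.** The functions $b,\sigma_0,\sigma_0^{-1},D\sigma_0$ are bounded in norm by $CV^q$, and for some $\alpha\in(0,1]$,
$$|b(x)-b(x')|+\|D\sigma_0(x)-D\sigma_0(x')\|\le C(V(x)^q+V(x')^q)|x-x'|^\alpha .$$

This follows from [7, Conditions 2.1 and 2.6], with $\alpha=\alpha_b\wedge\alpha_a'$ in the notation used there. Our lower bound needs much less.

**Condition 2.3** (at $\varsigma_0$). There is no explosion for $\varsigma$ near $\varsigma_0$, and there is a stationary law $\pi$ under $\varsigma_0$. There is a locally bounded Borel function $\Lambda\ge1$ such that
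$$\|\sigma_0(x')\|+\|\sigma_0^{-1}(x')\|+\|D\sigma_0(x')\|\le\Lambda(x)\qquad\text{whenever }|x'-x|\le1/\Lambda(x).$$
Finally, one of the following holds:

- (a) $\Lambda$ is bounded and $b\in L^2(\pi)$;
- (b) $\Lambda\in L^m(\pi)$ for all $m<\infty$, and $b\in L^p(\pi)$ for some $p>2$.

**Remark 2.4.** Conditions 2.1 and 2.2 imply Condition 2.3(b), with $\Lambda$ a constant times a power of $V$. Indeed, Condition 2.1(3) gives $V\le2V(x)$ on a ball of radius $cV(x)^{-q}$ about $x$.

## 3. Limits on the accuracy of estimators

### 3.1. Estimation beyond the root-n rate

**Theorem 3.1.** *Let $d\ge4$ and let $\mathbb S_0\subset(0,\infty)$ be a compact interval. There is $b\in C^\infty(\mathbb R^d,\mathbb R^d)$ such that the SDE $dX=b(X)\,dt+\sqrt\varsigma\,dW$ has the following properties.*

1. *Condition 2.1 holds for every scalar $\varsigma>0$.*
2. *$\int|b|^p\,d\pi_\varsigma<\infty$ for every $p<2$ and $\varsigma>0$.*
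3. *There are estimators $\hat\varsigma$ and a constant $c>0$ such that, for every $x_0$ and every sampling scheme with $T\to\infty$ and $\Delta=O(T^{-\gamma})$ for some $\gamma>0$,*
$$\sup_{\varsigma\in\mathbb S_0}\mathbb P_\varsigma\Big(|\hat\varsigma-\varsigma|>\exp\big(-e^{c\sqrt{\log T}}\big)\Big)\to0 .$$

For instance, $\Delta=T^{-2}$ satisfies the sampling condition $T\Delta\to0$ of [7], and the error is then $o_{\mathbb P}(n^{-m})$ for every $m$.

**Example 3.2 (the drift).** Take $d=4$ and write $x=(P,U)\in\mathbb C^2$, with $P=Re^{iS}$ and $S\in(-\pi,\pi]$.

The idea is as follows. The angle $S$ circulates, and near $S=0$ the coordinate $U$ is contracted to a tiny radius. There $S$ crosses a fine periodic potential, in a time that depends on $\varsigma$, while $U$ rotates very fast. Then $U$ is expanded again, and its argument displays one binary digit of a function of $\varsigma$. The radius $R$ selects the digit.

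For $R\ge2$, let $\ell(R)$ be smooth and nondecreasing, with bounded first and second derivatives, and equal to $k$ on $I_k=[k-\frac14,k+\frac14]$ for each integer $k$. Put
$$\delta=e^{-\ell^2},\qquad K=\ell^{10},\qquad N=e^{4\ell}/\delta .$$
Let $M(R)$ be smooth, with $1\le M\le2^\ell$, and equal on $I_k$ to
$$M_k=2^{k-2^j}\qquad\text{for }2^j\le k<2^{j+1}.$$

Let $\varphi$ be smooth and $2\pi$-periodic, with $\varphi(S)=S^2$ for $|S|\le\frac12$, $\frac14\le\varphi\le1$ for $\frac12\le|S|\le1$, and $\varphi=1$ for $1\le|S|\le\pi$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $\int\chi^2=1$, and put $v_0=2+\sin$. Define
$$\begin{aligned}
r&=\big(\delta^2+(1-\delta^2)\varphi(S)\big)^{1/2},& v&=\big(1-\psi(S/\delta)\big)\frac Kr+\psi(S/\delta)\,Nv_0(NS),\\
\omega&=MN\delta^{-1}\chi(S/\delta)^2,& \varkappa&=K^2\psi(12S+21).
\end{aligned}$$
With primes denoting derivatives in $S$, we have
$$c(\delta+|S|)\le r\le\min\{1,\delta+C|S|\},\qquad |r'|\le C,\qquad|r''|\le C/r,\qquad v\ge K/r. \tag{3.1}$$
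Let $\iota(R)\in[0,1]$ be smooth, zero for $R\le2$ and one for $R\ge3$. The drift is $b=(b_P,b_U)$, where
$$\begin{aligned}
b_P&=-\frac{\log(2+R^2)}{1+R^2}\,P+\frac{\iota}{R^2}\,v\,iP,\\
b_U&=-U+\frac{\iota}{R^2}\Big[\psi(|U|/r)\Big(\frac{vr'}r+i\omega\Big)U+\varkappa\,(1-U)\Big].
\end{aligned} \tag{3.2}$$
In polar coordinates, with independent Brownian motions $W^R$ and $W^S$,
$$dR=\Big(\frac{\varsigma}{2R}-\frac{R\log(2+R^2)}{1+R^2}\Big)dt+\sqrt\varsigma\,dW^R,\qquad dS=\frac{\iota v}{R^2}\,dt+\frac{\sqrt\varsigma}R\,dW^S. \tag{3.3}$$

### 3.2. The lower bound

Put
$$w_i=\frac{W(t_i)-W(t_{i-1})}{\sqrt\Delta},\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^n(w_iw_i^T-I).$$
Then $G_n\Rightarrow G$, where $G$ is the centered symmetric Gaussian matrix with $\operatorname{Var}\operatorname{tr}(HG)=2\operatorname{tr}H^2$ for symmetric $H$.

**Theorem 3.3.** *Let $d\ge1$, assume Condition 2.3, and let $\Delta\to0$ and $T\to\infty$. For symmetric $H$ put $\varsigma_n=\varsigma_0^{1/2}(I+n^{-1/2}H)\varsigma_0^{1/2}$. Then under $\mathbb P_{\varsigma_0}$,*
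$$\log\frac{d\mathbb P^n_{\varsigma_n}}{d\mathbb P^n_{\varsigma_0}}=\frac12\operatorname{tr}(HG_n)-\frac14\operatorname{tr}H^2+o_{\mathbb P}(1).$$

**Corollary 3.4.** *(i) Under the assumptions of Theorem 3.3, let $l\geq 0$ be a bounded, continuous, even loss function with convex sublevel sets. Every sequence of estimators satisfies*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{\|\varsigma-\varsigma_0\|\le A/\sqrt n}\mathbb E_\varsigma\,l\big(\sqrt n(\hat\varsigma-\varsigma)\big)\ge\mathbb E\,l\big(\varsigma_0^{1/2}G\varsigma_0^{1/2}\big).$$
*In the submodel of scalar $\varsigma$, the bound holds with $\mathcal N(0,2\varsigma_0^2/d)$ on the right.*

*(ii) Assume Conditions 2.1 and 2.2, and let $T\to\infty$ and $T\Delta^\alpha\to0$. Put*
$$\tilde\varsigma=\frac1T\sum_{i=1}^n Y_iY_i^T,\qquad Y_i=\sigma_0^{-1}(X(t_{i-1}))\big(X(t_i)-X(t_{i-1})\big).$$
*Then $\sqrt n(\tilde\varsigma-\varsigma_0)=\varsigma_0^{1/2}G_n\varsigma_0^{1/2}+o_{\mathbb P}(1)$, so $\tilde\varsigma$ is efficient.*

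**Remark 3.5.** The estimator $\tilde\varsigma$ is classical [8, 17]. For constant $\sigma_0$ it coincides with the estimator of [7], which is then efficient. Otherwise the latter may lose a constant factor: for $d=1$, the variance in [7, Theorem 3.7] is the bound multiplied by $\pi(\sigma_0^4)/\pi(\sigma_0^2)^2$. Theorem 3.1 and part (i) together show that the exponent $2$ in Condition 2.3(a) cannot be lowered when $d\ge4$.

## 4. Auxiliary Results

### 4.1. Properties of the example

In this subsection $b$ is given by (3.2).

**Lemma 4.1.** *For every $\varsigma>0$, Condition 2.1 holds and $b\in L^p(\pi_\varsigma)$ for all $p<2$.*

*Proof.* Let $V=1+R^2+g$, where $g=(|U|-3)_+^4$. For $|U|\ge3$ the factor $\psi(|U|/r)$ vanishes, so $\langle U,b_U\rangle\le-|U|^2$. Therefore
$$\mathcal LV\le C-\log(2+R^2)-g,\qquad |\nabla V|^2/V\le C(1+g^{1/2}).$$
This gives parts 1 and 2 of Condition 2.1. Part 3 is clear, and part 4 holds by convexity.

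For every $\epsilon>0$ we have $MN\le C_\epsilon\delta^{-1-\epsilon}$. The terms of $b$ involving $N$ are supported where $r\le C\delta$, and $|U|\le3r$ on the support of $\psi(|U|/r)$. Hence $|b|\le C_\epsilon V^Cr^{-1-\epsilon}$ for $R\ge2$. By Hölder's inequality it suffices to prove that $\int_{R\ge2}r^{-p}\,d\pi_\varsigma<\infty$ for $1<p<2$.

Consider the bounded smooth function $F=\iota(R)\,r^{1-p}\sin S$. For $R\ge3$ and $|S|\le\frac12$ we have $r'\sin S\le r$, so
$$F'\ge(\cos S-(p-1))\,r^{1-p},\qquad|F''|\le Cr^{-p}.$$
Choose $s_0\le\frac12$ with $\cos s_0>p-1$. For $|S|\le s_0$ and large $R$, (3.1) gives
$$R^{-2}\big(vF'+\tfrac\varsigma2F''\big)\ge R^{-2}(cK-C)\,r^{-p}\ge r^{-p}.$$
The first two $R$-derivatives of $F$ are $O(R^2)$. If $|S|>s_0$ or $R$ is bounded, then $r$ is bounded below and $|\mathcal LF|\le C(1+R)^{10}$. Thus everywhere
$$\mathcal LF\ge r^{-p}1_{\{R\ge2\}}-C(1+R)^{10}.$$
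Itô's formula for the stationary process, with localization, completes the proof. ∎

**Lemma 4.2.** *The equation $v_0\xi+\frac\varsigma2\xi'=1$ has a $2\pi$-periodic solution $\xi$ with values in $[\frac13,1]$. Its mean $\theta(\varsigma)$ over a period satisfies $\theta'(\varsigma)\ne0$ for all large $\varsigma$.*

*Proof.* With $\kappa=2/\varsigma$, the solution is
$$\xi(y)=\kappa\int_0^\infty e^{-\kappa\int_{y-t}^yv_0}\,dt=\frac{\kappa}{1-e^{-4\pi\kappa}}\int_0^{2\pi}e^{-\kappa\int_{y-t}^yv_0}\,dt .$$
The bounds follow from $1\le v_0\le3$. The mean is analytic in $\kappa$ on a neighborhood of $[0,\infty)$. It equals $1/2$ at $\kappa=0$ and tends to the mean of $1/v_0$, which is $1/\sqrt3$, as $\kappa\to\infty$. So it is not constant, and its derivative has no zero on some interval $(0,\kappa_0]$. ∎

**Proposition 4.3.** *Let $k$ be a large integer and $\Delta\le k^{-10}$. Let $\tau_0$ be a stopping time with values in the observation grid such that $|R(\tau_0)-k|\le\frac18$. Let $\tau_1$ be the first observation time at or after $\tau_0$ with $S\in[-3,-\frac52]$, and $\tau_2$ the first observation time after $\tau_1$ with $S\in[\frac32,2]$.*

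*Outside an event of conditional probability at most $Ck^{-4}$, we have $\tau_2\le\tau_0+1$, and either $|U(\tau_1)|>e^k$ or*
$$\big|U(\tau_2)-e^{iM_k\theta(\varsigma)}\big|\le\tfrac12 .$$
*The constants are uniform for $\varsigma$ in a compact subset of $(0,\infty)$.*

*Proof. Step 1: the path of $S$.* While $R\in I_k$, the parameters $\delta,K,N,M$ are constant. Put $du=R^{-2}dt$. The angle, lifted to $\mathbb R$, satisfies $dS=v\,du+d\mathcal N$, where $\mathcal N$ is a martingale with $d\langle\mathcal N\rangle=\varsigma\,du$.

Let $\tau_*$ be the first time after $\tau_0$ at which $R$ leaves $I_k$, or the oscillation of $\mathcal N$ since $\tau_0$ reaches $1/100$, or $u$ has increased by $20/K$. Then $\tau_*-\tau_0\le Ck^{-8}$. Let $E$ be the event that the third alternative occurs first. Gaussian tail bounds give $\mathbb P(E^c)\le Ce^{-ck^8}$.

Since $v\ge K$, before $\tau_*$ the angle never falls back by more than $1/100$, and on $E$ it advances by at least $19$. On the two arcs in the statement $v=K$, and $K\Delta R^{-2}\le Ck^{-2}$. So once $S$ reaches the midpoint of an arc, it is still in that arc at the next observation time. It follows that $\tau_2<\tau_*$ on $E$.

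Choose the lift with $S(\tau_1)\in[-3,-\frac52]$, and let $\tau^\circ$ be the first time after $\tau_1$ at which $S=-1$. Before $\tau_*$, we have $S\in(-3.1,-1]$ on $[\tau_1,\tau^\circ]$ and $S\in(-1.1,2]$ on $[\tau^\circ,\tau_2]$.

*Step 2: resetting $U$.* On $[\tau_1,\tau^\circ]$ we have $r=1$ and $\omega=0$, so
$$d(U-1)=-(U-1)(dt+\varkappa\,du)+dF,\qquad dF=-dt+\sqrt\varsigma\,dW^U,\quad F(\tau_1)=0,$$
where $W^U$ is the noise of $U$. On $E$, the angle crosses an interval of length $1/3$ on which $\varkappa=K^2$ and $v=K$. Hence $\int\varkappa\,du\ge K/4$. Solving the linear equation and integrating by parts gives
$$|U(\tau^\circ)-1|\le e^{-K/4}|U(\tau_1)-1|+2\sup|F| .$$
The duration is $O(k^{-8})$. So if $|U(\tau_1)|\le e^k$, then $|U(\tau^\circ)-1|\le1/50$ outside a further event of probability $Ce^{-ck^8}$.

In the remaining steps, integrals start at $\tau^\circ\wedge\tau_*$ and are stopped at $\tau_2\wedge\tau_*$. On this interval $\varkappa=0$.

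*Step 3: contraction and expansion.* Let $Z=\int r^{-2}du$. Apply Itô's formula to a primitive of $1/r$. By (3.1), its drift per unit of $u$ is at least $(K-C)r^{-2}$, and its range has length $O(\log(1/\delta))=O(k^2)$. Therefore
$$\mathbb EZ\le Ck^{-8}. \tag{4.1}$$
Put
$$\Phi_t=\int^t\omega\,du,\qquad\Psi_t=\int^t\frac{vr'}r\,du-(t-\tau^\circ)-\log r(S_t).$$
Itô's formula for $\log r$ gives
$$\Psi_t=-(t-\tau^\circ)-\frac\varsigma2\int^t(\log r)''\,du-\int^t\frac{r'}r\,d\mathcal N .$$
By (3.1), (4.1) and Doob's inequality, $\mathbb E\sup|\Psi|\le Ck^{-4}$.

If the factor $\psi(|U|/r)$ in (3.2) is replaced by $1$, the equation for $U$ has the solution
$$\tilde U_t=r(S_t)\,e^{\Psi_t+i\Phi_t}\Big[U(\tau^\circ)+\sqrt\varsigma\int^tr^{-1}e^{-\Psi-i\Phi}\,dW^U\Big].$$
Stop the stochastic integral when $|\Psi|$ reaches $1/100$. Its second moment is then at most $Ck^2\,\mathbb EZ\le Ck^{-6}$. Thus, if $|U(\tau^\circ)-1|\le1/50$, then outside an event of probability $Ck^{-4}$ we have $|\tilde U/r-e^{i\Phi}|\le1/10$ throughout. In that case the cutoff is inactive and $U=\tilde U$. Since $r=1$ at $\tau_2$,
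$$|U(\tau_2)-e^{i\Phi_{\tau_2}}|\le1/10. \tag{4.2}$$

*Step 4: the phase.* Put $L=N\delta=e^{4k}$, and let $A=N\delta^{-1}\int\chi(S/\delta)^2du$, so that the final value of $\Phi$ is $M_kA$. Let $\Gamma$ be a primitive of $\delta^{-1}\chi(S/\delta)^2\xi(NS)$. Its increment $[\Gamma]$ over our time interval lies in $[0,1]$.

On the support of $\Gamma'$ we have $v=Nv_0(NS)$. Lemma 4.2 and Itô's formula therefore give
$$A=[\Gamma]-\varsigma\delta^{-2}\int(\chi\chi')(S/\delta)\,\xi(NS)\,du-\int\Gamma'\,d\mathcal N .$$
Now $\delta^{-2}\int\chi(S/\delta)^2du=A/L$ and $\delta^{-2}\int1_{\{|S|\le\delta\}}du\le CZ$. The Cauchy–Schwarz inequality, (4.1) and the Itô isometry yield
$$\mathbb E|A-[\Gamma]|\le C(\mathbb EA/L)^{1/2}.$$
Since $\mathbb EA$ is finite, this first gives $\mathbb EA\le C$, and then $\mathbb E|A-[\Gamma]|\le Ce^{-2k}$.

On $E$, an integration by parts gives
$$[\Gamma]=\int\chi(y)^2\xi(Ly)\,dy=\theta(\varsigma)+O(1/L).$$
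As $M_k\le2^k$, we obtain $|\Phi_{\tau_2}-M_k\theta(\varsigma)|\le1/10$ on $E$, outside an event of probability $C(2e^{-2})^k$. Together with (4.2), this proves the proposition. ∎

### 4.2. Moment bounds

For the rest of Section 4, assume Condition 2.3 and work under $\mathbb P_{\varsigma_0}$, with $\Delta\le\frac12$.

**Lemma 4.4.** *If $F\ge0$ is locally bounded and $\pi$-integrable, then $\sup_{t\ge0}\mathbb EF(X(t))<\infty$.*

*Proof.* Let $O$ be the unit ball about $x_0$. It suffices to prove a bound $C\pi(F)$ for bounded $F\ge0$ that vanish on $O$. Put $f(t,x)=\mathbb E_xF(X(t))$ for $t>0$ and $f=0$ for $t\le0$. Then $f$ is a nonnegative solution of $\partial_tf=\mathcal Lf$ on $\mathbb R\times O$. The parabolic Harnack inequality [11] gives $f(t,x_0)\le Cf(t+1,x)$ for $|x-x_0|\le\frac12$, with $C$ independent of $t$ and $F$. Integrate in $x$ against $\pi$, which charges every ball, and use stationarity. ∎

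Write $\sigma=\sigma_0\varsigma_0^{1/2}$ and $a=\sigma\sigma^T$. For the $i$-th sampling interval and $0<s\le\Delta$, put
$$x=X(t_{i-1}),\qquad X_s=X(t_{i-1}+s),\qquad z=X_s-x,$$
$$y=\frac{\sigma(x)^{-1}z}{\sqrt s},\qquad w=\frac{W(t_{i-1}+s)-W(t_{i-1})}{\sqrt s},\qquad\Lambda_s=\Lambda(x)+\Lambda(X_s).$$
Let $\bar{\mathbb E}$ denote expectation averaged over $i=1,\dots,n$. Considering $|z|\le1/\Lambda(x)$ and $|z|>1/\Lambda(x)$ separately, we get
$$\|\sigma(X_s)-\sigma(x)\|\le C\Lambda_s^2(|z|\wedge1). \tag{4.3}$$

**Lemma 4.5.** *Let $\mathcal D=\Lambda_s^6\big(1+|b(X_s)|+(|z|\wedge1)|z|/s\big)$. For every $m$, uniformly in $s$ and $n$,*
$$\bar{\mathbb E}\,\Lambda(x)^m\mathcal D^2\le C,\qquad\bar{\mathbb E}\,\Lambda(x)^m|y-w|^2\le Cs .$$

*Proof.* By Lemma 4.4 and Hölder's inequality, $\bar{\mathbb E}\,\Lambda_s^m(1+|b(X_u)|^2)\le C$ for all $s,u\le\Delta$. Write $z=z_1+z_2$, with $z_1$ the drift integral and $z_2$ the stochastic integral. Then $\bar{\mathbb E}\,\Lambda_s^m|z_1|^2\le Cs^2$. The Burkholder–Davis–Gundy inequality gives $\bar{\mathbb E}\,\Lambda_s^m|z_2|^j\le Cs^{j/2}$ for every $j$.

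The first bound follows from $(|z|\wedge1)|z|\le2|z_1|+4|z_2|^2$. The second follows from (4.3), the Itô isometry and the identity
$$\sqrt s\,\sigma(x)(y-w)=z_1+\int_0^s(\sigma(X_u)-\sigma(x))\,dW.\qquad∎$$

### 4.3. Expansion of the transition density

Fix a symmetric $H$, and put
$$h=n^{-1/2},\qquad\dot a=\sigma H\sigma^T,\qquad a_h=a+h\dot a,\qquad Q(y)=\tfrac12(y^THy-\operatorname{tr}H).$$
Let $\mathsf p_s$ and $\mathsf p^h_s$ be the transition densities from $x$ under $\varsigma_0$ and $\varsigma_n$. Let $\mathsf q_s$ and $\mathsf q_s^h$ be the densities of $\mathcal N(x,sa(x))$ and $\mathcal N(x,sa_h(x))$. We regard $z$, $y$ and $\mathcal D$ as functions of $s$ and the terminal point. Coefficients written without an argument are evaluated at the terminal point.

**Proposition 4.6.** *Let $Z_i=(\mathsf p^h_\Delta/\mathsf p_\Delta)^{1/2}(X(t_i))-1$, with $x=X(t_{i-1})$. If $\Delta\to0$ and $T\to\infty$, then*
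$$\sum_{i=1}^n\mathbb E\big(Z_i-\tfrac h2Q(w_i)\big)^2\to0 .$$

*Proof. Step 1: relative Fisher information.* Put $B=b-\frac12\operatorname{div}a$ and $B_h=b-\frac12\operatorname{div}a_h$. Then
$$\partial_s\mathsf p=\tfrac12\nabla\cdot(a\nabla\mathsf p)-\nabla\cdot(B\mathsf p).$$
The Gaussian density $\mathsf q$ solves the same equation with $B$ replaced by $B-\beta_0$, where
$$\beta_0=B+\frac{(a-a(x))\,a(x)^{-1}z}{2s}.$$
By (4.3), $|\beta_0|_{a^{-1}}\le C\mathcal D$.

Let $\eta=\nabla\log(\mathsf p/\mathsf q)$. Apply Lemma A.2 to the pair $(\mathsf p,\mathsf q)$, with functions $f_j$ such that $f_j(1)=f_j'(1)=0$ and $\rho f_j''(\rho)$ is continuous, compactly supported in $(0,\infty)$ and increases to $1$. By Lemma 4.5, the integrability hypothesis holds for almost every $x$. By Lemma A.1, the initial term tends to zero with the initial time. Monotone convergence gives
$$\mathrm{KL}(\mathsf p_t\,|\,\mathsf q_t)+\frac14\int_0^t\mathbb E_x|\eta|_a^2\,ds\le C\int_0^t\mathbb E_x\mathcal D^2\,ds. \tag{4.4}$$

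Put $\lambda=2\sqrt{\log(1/s)}$ and
$$\mathcal G=\Lambda(x)^2\big(|\eta|_a+\mathcal D+s^{-1/2}|y|\,1_{\{|y|\ge2\lambda\}}\big).$$
We have $|y|1_{\{|y|\ge2\lambda\}}\le2|y-w|+2|w|1_{\{|w|\ge\lambda\}}$ and $\mathbb E|w|^21_{\{|w|\ge\lambda\}}\le Cs$. Hence (4.4) and Lemma 4.5 give $\int_0^t\bar{\mathbb E}\mathcal G^2ds\le Ct$ for $t\le\Delta$. Integrating by parts,
$$\bar{\mathbb E}\,\mathcal J(x)\le C\sqrt\Delta,\qquad\text{where }\ \mathcal J(x)=\int_0^\Delta s^{-1/2}\,\mathbb E_x\mathcal G^2\,ds. \tag{4.5}$$

*Step 2: a reweighted density.* The function $\phi_0=\log(\mathsf q^h/\mathsf q)$ is a quadratic polynomial in $y$ alone, and
$$\phi_0=hQ(y)+O\big(h^2(1+|y|^2)\big),\qquad|\nabla\phi_0|\le Ch\Lambda(x)|y|/\sqrt s.$$
Define
$$\zeta=\psi(|y|/\lambda)\,\psi(3\Lambda(x)|z|),\qquad\phi=\zeta\phi_0,\qquad\nu=e^\phi\mathsf p .$$
Then $|\phi|\le Ch\lambda^2$, so $\nu\le s^{-1/8}\mathsf p$ for large $n$. Also $|\nabla\zeta|\le C\Lambda(x)/\sqrt s$. On the support of $\zeta$ we have $\|\sigma\|\le C\Lambda(x)$, and therefore
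$$|\nabla\phi|_a\le Ch\lambda^2\Lambda(x)^2/\sqrt s. \tag{4.6}$$

Write the equation for $\mathsf p$ as $\partial_s\mathsf p=-\nabla\cdot(\mathsf v\mathsf p)$, where
$$\mathsf v=B-\tfrac12a\nabla\log\mathsf p=\frac z{2s}+\beta_0-\tfrac12a\eta .$$
A direct calculation gives
$$\partial_s\nu=\tfrac12\nabla\cdot(a_h\nabla\nu)-\nabla\cdot((B_h+\beta)\nu)+g\nu,$$
where
$$g=\partial_s\phi+\mathsf v\cdot\nabla\phi,\qquad2\beta=h\operatorname{div}\dot a+h\dot a\nabla\log\mathsf p+a_h\nabla\phi .$$
We claim that
$$|\beta|_{a_h^{-1}}\le Ch\lambda^2\mathcal G,\qquad|g|\le Ch\lambda^2s^{-1/2}\mathcal G. \tag{4.7}$$

The singular terms in $\beta$ cancel, because $a_h(x)\nabla\phi_0=-h\dot a(x)\nabla\log\mathsf q$. Explicitly,
$$2\beta=h\operatorname{div}\dot a+h\dot a\eta+h(\dot a-\dot a(x))\nabla\log\mathsf q+(a_h-a_h(x))\nabla\phi_0+a_h\nabla(\phi-\phi_0).$$
In the norm $|\cdot|_{a_h^{-1}}$, the second term is at most $Ch|\eta|_a$. By (4.3), the first, third and fourth are at most $Ch\mathcal D$. The last term vanishes outside two regions.

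- Where $|z|\ge2/(3\Lambda(x))$, we have $(1+|z|)/s\le C\Lambda(x)^2(|z|\wedge1)|z|/s$. So the term is at most $Ch\lambda^2\mathcal D$.
- Where $|z|<2/(3\Lambda(x))$ and $|y|\ge2\lambda$, it is at most $Ch\lambda^2\Lambda(x)^2|y|/\sqrt s$.

This proves the first bound in (4.7).

The operator $\partial_s+\frac z{2s}\cdot\nabla$ annihilates functions of $y$. Applied to $\phi$, it acts only on $\zeta$. The result is supported in the same two regions and is at most $Ch\lambda^2/s$ there, so it is at most $Ch\lambda^2s^{-1/2}\mathcal G$. The rest of $g$ is $(\beta_0-\frac12a\eta)\cdot\nabla\phi$, which is controlled by (4.6). This proves (4.7).

*Step 3: comparison with $\mathsf p^h$.* Take $f(\rho)=(\rho-1)^2/(\rho+1)$. Then $|f'|\le3$, $\rho f''\le2$ and $\rho f'^2\le9f$. Put
$$D(s)=\int\frac{(\nu_s-\mathsf p_s^h)^2}{\nu_s+\mathsf p_s^h}.$$
Fix $x$ with $\mathcal J(x)<\infty$. Lemma A.2 for the pair $(\nu,\mathsf p^h)$ and the Cauchy–Schwarz inequality give
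$$D(t)\le D(s_0)+2\int_{s_0}^t\!\!\int|\beta|^2_{a_h^{-1}}\,\nu\,ds+3\int_{s_0}^tD(s)^{1/2}\|g\|_{L^2(\nu_s)}\,ds .$$
Take the supremum over $t\in[s_0,\Delta]$ and absorb the factor $D^{1/2}$. Using (4.7) and $\nu\le s^{-1/8}\mathsf p$, we obtain
$$D(\Delta)\le2D(s_0)+Ch^2\mathcal J(x)\Big(1+\int_0^\Delta\lambda^4s^{-5/8}ds\Big)\le2D(s_0)+Ch^2\mathcal J(x).$$
Moreover,
$$D(s)\le\|\nu_s-\mathsf p_s^h\|_1\le s^{-1/8}\|\mathsf p_s-\mathsf q_s\|_1+\|e^\phi\mathsf q_s-\mathsf q^h_s\|_1+\|\mathsf q_s^h-\mathsf p_s^h\|_1 .$$
All three terms tend to zero as $s\to0$. For the first, (4.4) and Pinsker's inequality give $\|\mathsf p_s-\mathsf q_s\|_1^2\le C\sqrt s\,\mathcal J(x)$. For the second, $e^\phi\mathsf q$ lies between $\mathsf q$ and $\mathsf q^h$, and equals $\mathsf q^h$ on a set whose probability tends to one under both. The third is covered by Lemma A.1.

Hence $D(\Delta)\le Ch^2\mathcal J(x)$. Since $D$ dominates $\int(\sqrt\nu-\sqrt{\mathsf p^h})^2$, (4.5) yields
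$$\sum_{i=1}^n\mathbb E\big(Z_i+1-e^{\phi/2}\big)^2\le C\sqrt\Delta, \tag{4.8}$$
where $\phi$ is evaluated at $s=\Delta$ on the $i$-th interval.

*Step 4: the score.* Let $s=\Delta$. Since $n\Delta\ge1$, we have $\lambda^2\le4\log n$, so uniformly
$$e^{\phi/2}-1=\tfrac h2\zeta Q(y)+O(h^2\log^2n).$$
As a function of $y$, the product $\zeta Q$ has Lipschitz constant at most $C\lambda^2\Lambda(x)^2$. By Lemma 4.5, replacing $y$ by $w$ changes it by $O(\lambda^4\Delta)$ in mean square. Finally, the cutoff evaluated at $w$ equals one with averaged probability tending to one. Thus $\bar{\mathbb E}(\zeta Q(y)-Q(w))^2\to0$, and the proposition follows from (4.8). ∎

## 5. Proofs of the main results

**Proof of Theorem 3.1.** If $X$ has drift $b/A$ and parameter $\varsigma$, then $X(A\,\cdot)$ has drift $b$ and parameter $A\varsigma$. By this change of time and Lemma 4.2, we may assume that $|\theta'|\ge c$ on $\mathbb S_0$. For $d>4$, append independent Ornstein–Uhlenbeck coordinates and add their squared norm to $V$. Parts 1 and 2 then follow from Lemma 4.1 and its proof.

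For part 3, let $m(R)=R\exp\big(-\frac2\varsigma\int_0^R\frac{t\log(2+t^2)}{1+t^2}dt\big)$ be the speed density of the radial diffusion (3.3). The expected time to reach a level $A\ge2$ from below is at most
$$\frac2\varsigma\int_0^A\frac1{m(R)}\int_0^Rm(t)\,dt\,dR\le\exp(C\log^2A).$$
Let $J$ be the largest power of two not exceeding $\exp(c_0\sqrt{\log T})$. Choose $c_0$ so small that the expected time to reach $2J$ is at most $\sqrt T$ for large $T$. Then $\Delta\le(2J)^{-10}$ and $T\le e^J$ for large $T$.

The following events have probability tending to one, uniformly on $\mathbb S_0$.

- $R$ reaches $2J$ before time $T/2$. This is Markov's inequality.
- $R$ oscillates by at most $1/8$ on each sampling interval. Indeed, $R$ has the law of the modulus of a planar diffusion with bounded drift, so the exceptional probability is at most $Cne^{-c/\Delta}$.
- $\sup_{t\le T}|U(t)|\le T$. This holds because $\mathcal LV\le C$ gives $\mathbb P(\sup_{t\le T}V>T^2)\le(V(x_0)+CT)/T^2$.

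For $J\le k<2J$, let $\tau_0$ be the first observation time with $R\ge k$. Put $D_k=U(\tau_2)$, with $\tau_2$ as in Proposition 4.3, and put $D_k=0$ if $\tau_2>T$. Each $D_k$ is a function of the data. On the three events above, $\tau_0\le T/2+\Delta$ and $|R(\tau_0)-k|\le1/8$. By Proposition 4.3 and a union bound, with probability at least $1-o(1)-CJ^{-3}$,
$$\big|D_k-e^{i2^{k-J}\theta(\varsigma)}\big|\le\tfrac12\qquad\text{for all }J\le k<2J. \tag{5.1}$$
Let $\hat\varsigma$ be the smallest point of $\mathbb S_0$ that satisfies (5.1), or $\min\mathbb S_0$ if there is none.

Suppose that the true $\varsigma$ satisfies (5.1), and put $\epsilon=\theta(\hat\varsigma)-\theta(\varsigma)$. Then $2^j\epsilon$ is within $\pi/3$ of $2\pi\mathbb Z$ for $0\le j<J$, and $|\epsilon|\le2/3<\pi/3$. By induction, $|2^j\epsilon|\le\pi/3$ for all these $j$. Hence $|\hat\varsigma-\varsigma|\le C2^{-J}$. Since $J\ge\frac12\exp(c_0\sqrt{\log T})$, part 3 holds for any $c<c_0$. ∎

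**Proof of Theorem 3.3.** We use Le Cam's standard argument. Let $\mathbb E_{i-1}$ denote conditional expectation at time $t_{i-1}$. Both transition densities are positive and integrate to one, so $2\mathbb E_{i-1}Z_i=-\mathbb E_{i-1}Z_i^2$.

The variables $Q(w_i)$ are independent of the past, identically distributed and centered, with variance $\frac12\operatorname{tr}H^2$. Proposition 4.6 therefore implies that $\max_i|Z_i|\to0$ in probability, and that $\sum Z_i^2$ and $\sum\mathbb E_{i-1}Z_i^2$ both converge in probability to $\frac18\operatorname{tr}H^2$. By orthogonality of martingale differences, it also gives
$$2\sum_i(Z_i-\mathbb E_{i-1}Z_i)=h\sum_iQ(w_i)+o_{\mathbb P}(1).$$
The log-likelihood ratio is thus
$$2\sum_i\log(1+Z_i)=h\sum_iQ(w_i)-\sum_i\mathbb E_{i-1}Z_i^2-\sum_iZ_i^2+o_{\mathbb P}(1).$$
Since $h\sum Q(w_i)=\frac12\operatorname{tr}(HG_n)$, the theorem follows. ∎

**Proof of Corollary 3.4.** By Theorem 3.3, the local experiments converge to the Gaussian shift experiment in which $H+G$ is observed. The Hájek–Le Cam local asymptotic minimax theorem [12] bounds the left side in (i) from below by the minimax risk of that experiment, which is the right side. The scalar case follows by restricting $H$ to multiples of $I$.

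For (ii), take $s=\Delta$ and put $e=y-w$, so that $\tilde\varsigma=\varsigma_0^{1/2}(n^{-1}\sum y_iy_i^T)\varsigma_0^{1/2}$ and
$$yy^T-ww^T=ew^T+we^T+ee^T.$$
All moments are now available, and the proof of Lemma 4.5 gives $\bar{\mathbb E}|e|^4\le C\Delta^2$. After summation and division by $\sqrt n$, the terms $ee^T$ contribute $O_{\mathbb P}(\sqrt{T\Delta})$, and the conditionally centered terms $ew^T$ contribute $O_{\mathbb P}(\sqrt\Delta)$. The conditional mean satisfies
$$\sigma(x)\,\mathbb E_x[ew^T]=\frac1\Delta\int_0^\Delta\mathbb E_x\Big[\sqrt\Delta\,(b(X_u)-b(x))w^T+\sigma(X_u)-\sigma(x)\Big]du .$$
Use the Hölder bound on $b$, a first-order Taylor expansion of $\sigma$, and $\mathbb E_x(X_u-x)=\int_0^u\mathbb E_xb(X_t)\,dt$. These give $\bar{\mathbb E}\|\mathbb E_x[ew^T]\|\le C\Delta^{(1+\alpha)/2}$. The conditional means therefore contribute $O_{\mathbb P}(\sqrt{T\Delta^\alpha})$, which tends to zero. Efficiency follows from Theorem 3.3 and Le Cam's third lemma. ∎

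## Appendix A

**Lemma A.1.** *Suppose that $a$ is $C^1$ and positive definite, $b$ is locally bounded, and the diffusion does not explode. Its law at time $s$, started from $x$, has a density $\mathsf p_s$ that is positive and jointly continuous for $s>0$. The density has a locally square-integrable spatial gradient and is a weak solution of the forward equation. Moreover, $\|\mathsf p_s-\mathsf q_s\|_1\to0$ as $s\to0$.*

*Proof.* The regularity and positivity statements are in [2, Chapters 6 and 8]. The rescaled densities $s^{d/2}\mathsf p_{st}(x+\sqrt s\,y)$ have mass one. They solve divergence-form equations whose coefficients are, uniformly in small $s$, locally bounded and elliptic. By the local boundedness and Hölder estimates of [1], they are locally equicontinuous near $t=1$. At $t=1$ they converge weakly to the $\mathcal N(0,a(x))$ density, hence pointwise, and hence in $L^1$ by Scheffé's lemma. ∎

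The next lemma is a version of the entropy computation of [3] with a source term.

**Lemma A.2.** *Let $A$ be $C^1$ and positive definite, and let $F,\beta,g$ be locally square integrable. Let $\nu,\bar\nu$ be positive and continuous, with locally square-integrable spatial gradients, and suppose that they are weak solutions on a neighborhood of $[s_0,t]\times\mathbb R^d$ of*
$$\begin{aligned}
\partial_s\bar\nu&=\tfrac12\nabla\cdot(A\nabla\bar\nu)-\nabla\cdot(F\bar\nu),\\
\partial_s\nu&=\tfrac12\nabla\cdot(A\nabla\nu)-\nabla\cdot((F+\beta)\nu)+g\nu .
\end{aligned}$$
*Assume that $\int\bar\nu_s=1$, that $\int\nu_s$ is bounded, and that*
$$\int_{s_0}^t\!\!\int\big(\|A\|+|\operatorname{div}A|+|F|+|\beta|+|g|\big)\,\nu<\infty .$$
*Let $f\in C^2(0,\infty)$ be convex, with $f'$ and $\rho f''(\rho)$ bounded. Put $\rho=\nu/\bar\nu$ and $D_f(s)=\int f(\rho_s)\bar\nu_s$. Then*
$$D_f(t)+\frac14\int_{s_0}^t\!\!\int\rho f''(\rho)\,|\nabla\log\rho|_A^2\,\nu\le D_f(s_0)+\int_{s_0}^t\!\!\int\big(\rho f''(\rho)\,|\beta|^2_{A^{-1}}+f'(\rho)g\big)\,\nu .$$

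*Proof.* Since $\bar\nu$ has constant mass, we may subtract $f(0+)$ from $f$ and assume $|f(\rho)|\bar\nu\le C\nu$. For a smooth compactly supported $\Theta\ge0$, the chain rule for weak solutions gives
$$\begin{aligned}
\frac d{ds}\int\Theta f(\rho)\bar\nu={}&\int\Theta\Big[\rho f''(\rho)\Big(\beta\cdot\nabla\log\rho-\tfrac12|\nabla\log\rho|_A^2\Big)+f'(\rho)g\Big]\nu\\
&+\int f(\rho)\bar\nu\Big(\tfrac12\nabla\cdot(A\nabla\Theta)+F\cdot\nabla\Theta\Big)+\int f'(\rho)\,\nu\,\beta\cdot\nabla\Theta .
\end{aligned}$$
Use $\beta\cdot\nabla\log\rho\le|\beta|^2_{A^{-1}}+\frac14|\nabla\log\rho|_A^2$ and integrate in time. Take $\Theta=\psi(|\cdot|/j)$ and let $j\to\infty$. The last two integrals tend to zero by the integrability hypothesis. Fatou's lemma and dominated convergence give the claim. ∎
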